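# Local Optimality Is PLS-Complete for Non-Convex Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised, latent and robust SVMs minimize a regularized hinge loss jointly with auxiliary variables. Their global optima are hard to compute, so practical solvers settle for a local solution, and global procedures call a local solver as a subroutine. We prove that finding any local solution is PLS-complete, that is, as hard as every local search problem with polynomial time steps. For the semi-supervised SVM this holds with only two labeled samples. It also holds when all coordinates lie in $\{0,\pm1,\pm2\}$. The proof rests on two results: (1) Finding a local maximum of a convex quadratic function over a cube is PLS-complete. (2) This problem embeds exactly in the parametric dual of each learning objective. We also show that finding a local minimum in the space of classifiers is NP-hard, even to inverse polynomial accuracy.

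## 1 Introduction

Many extensions of the SVM let the learner choose part of its own supervision. The semi-supervised SVM (S³VM) chooses the missing labels (Bennett and Demiriz 1999; Joachims 1999), latent SVM chooses hidden states (Felzenszwalb et al. 2010), and robust SVM chooses which samples to discard (Xu, Crammer, and Schuurmans 2006). It was shown in (Zhou, Kang, and Spanos 2017) that all of them amount to maximizing a convex, piecewise quadratic function of these choices. The resulting procedure, Parametric Dual Maximization (PDM), repeatedly finds a local maximizer and tries to escape from it.

Work on these problems has concentrated on the gap between local and global solutions. Global margin maximization without labels is NP-hard (Karnin et al. 2012), and exact solvers rely on branching (Piccialli, Schwiddessen, and Sudoso 2023). Alternating optimization (AO) and the concave-convex procedure (CCCP) are used as the inexpensive alternative (Collobert et al. 2006; Chapelle, Sindhwani, and Keerthi 2008). They terminate after finitely many steps. This leaves open whether the kind of solution they return can be computed in polynomial time by any method.

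The corresponding question for quadratic programming was raised in (Pardalos and Vavasis 1992). For indefinite objectives, finding a local optimum is NP-hard (Ahmadi and Zhang 2022), and finding a KKT point is CLS-complete (Fearnley et al. 2024). Finding a cut that no single vertex move improves is PLS-complete (Schäffer and Yannakakis 1991). None of these results covers first order optimality in convex maximization. Adding a multiple of the identity makes the cut objective convex, but its first order conditions then become solvable in polynomial time (Proposition 1). For the related $k$-means method, computing the outcome of a *given* initialization is PSPACE-complete (Roughgarden and Wang 2016), which does not address finding an arbitrary fixed point.

In this work we determine the complexity of local solutions. Our contributions are the following. (1) Locally maximizing a convex quadratic over a cube is PLS-complete. To our knowledge, this case of the question of Pardalos and Vavasis was open. (2) Local training of S³VM, latent SVM and robust SVM is PLS-complete. Unless all of PLS is solvable in polynomial time, no initialization or acceleration makes AO, CCCP, or even the first step of PDM polynomial for S³VM. (3) Finding a local minimum of the S³VM objective over classifiers is NP-hard.

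Section 2 defines the solution concepts. Section 3 constructs the hard convex maximization problem, and Section 4 transfers it to learning. All proofs are in the supplementary material at the end.

## 2 Local Solutions of Large Margin Learning

Let $V(y,h)=\max(0,1-yh)$. We study problems

$$\min_{p\in[0,1]^N}\ \min_\theta\ \mathcal P(\theta;p),\tag{OPT}$$

where $\mathcal P$ is convex in the classifier $\theta$ and affine in the auxiliary variable $p$. The data are rational, and the kernel is linear unless stated otherwise.

**Example 1 (S³VM)** *Here $\theta=(w,b)$, $h_i=\langle w,x_i\rangle+b$, and there are $N$ unlabeled samples:*

$$\mathcal P=\tfrac12\|w\|^2+C_1\sum_{\text{labeled}}V(y_i,h_i)+C_2\sum_{\text{unlabeled}}\big[p_iV(1,h_i)+(1-p_i)V(-1,h_i)\big].$$

**Example 2 (Latent and robust SVM)** *Here $\theta=w$, with no offset, and $\mathcal P$ is $\frac12\|w\|^2$ plus a sum of losses. In latent SVM with two hidden states, a sample has feature vectors $\phi^0,\phi^1$. A positive sample contributes $p_iV(1,\langle w,\phi^1\rangle)+(1-p_i)V(1,\langle w,\phi^0\rangle)$, and a negative one contributes $V(-1,\max_k\langle w,\phi^k\rangle)$. In robust SVM, a sample contributes $p_iV(y_i,\langle w,x_i\rangle)+1-p_i$.*

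Eliminating either block of variables gives

$$\mathcal F(p)=-\min_\theta\mathcal P(\theta;p),\qquad \mathcal G(\theta)=\min_p\mathcal P(\theta;p).$$

The function $\mathcal F$ is convex and is the objective of PDM.

**Definition 1 (AO Fixed Point)** *A vector $p\in\{0,1\}^N$ is an AO fixed point if, for some minimizer $\theta$ of $\mathcal P(\cdot\,;p)$, the vector $p$ minimizes $\mathcal P(\theta;\cdot)$.*

The class PLS (Johnson, Papadimitriou, and Yannakakis 1988) consists of the search problems that reduce to finding a local optimum when a starting solution, the objective, and an improving neighbor are computable in polynomial time. A polynomial algorithm for a PLS-complete problem would give one for the whole class.

**Lemma 1** *(1) Finding an AO fixed point and finding a local maximizer of $\mathcal F$ are in PLS.*

*(2) Suppose $\theta$ is a local minimizer of $\mathcal G$ and a binary $p$ minimizes $\mathcal P(\theta;\cdot)$. Then $\theta$ minimizes $\mathcal P(\cdot\,;p)$, so $p$ is an AO fixed point.*

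## 3 Deriving a Hard Convex Maximization Problem

**Stable Vertices** We begin with objectives that have a single quadratic piece.

**Definition 2 (Stability)** *Coordinate $i$ of $p\in\{0,1\}^N$ is stable for $F$ if $(2p_i-1)\,\partial_iF(p)\ge0$. The vertex $p$ is stable if all its coordinates are.*

With $s=2p-\mathbf 1$, the homogeneous case reads as follows. Given nonzero integer vectors $a_1,\dots,a_N$, find $s\in\{\pm1\}^N$ with

$$s_i\Big\langle a_i,\sum_j s_ja_j\Big\rangle\ge0\quad\text{for all } i.\tag{ST}$$

This is also the fixed point condition of $\ell_1$ principal component analysis (Kwak 2008). The term $j=i$ always supports the current sign, and this makes many instances easy.

**Proposition 1** *(1) Problem (ST) is solvable in time polynomial in the input size and $\max_i\|a_i\|/\min_i\|a_i\|$.*

*(2) For every integer $t\ge2$, signs satisfying all but $N/t$ of the inequalities can be found in time $N^{O(t)}$ times a polynomial in the input size.*

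**Remark** Part (2) adapts the processing by scales in (Caragiannis et al. 2011). The proposition suggests that a hard instance needs a long chain of interacting scales, each working at limited precision. We construct such a chain.

**A Chain of Coarse Comparisons** Fix a graph on $n$ vertices with nonnegative integer edge weights of total less than $2^m$, where $m\ge1$. Let $c(X)$ be the weight of the cut $X\in\{0,1\}^n$. Let $S(X)$ be obtained by moving the first vertex whose move increases $c$, with $S(X)=X$ if there is none. Finding $X$ with $S(X)=X$ is PLS-complete (Schäffer and Yannakakis 1991).

A *register* is a block of $n$ bits. Level $0$ has one register $R_0$, and we put $X_0=S(R_0)$. Each level $j=1,\dots,m$ has three registers $R_j,A_j,B_j$, which it compares by the score

$$g_j(X)=\max\Big\{-1,\ \min\Big\{2,\ \Big\lfloor\frac{c(X)-c(R_j)}{2^{j-1}}\Big\rfloor\Big\}\Big\}.$$

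The level *selects* the register of highest score, preferring $B_j$ to $A_j$ to $R_j$ in a tie. Let $X_j$ be the content of the selected register.

**Definition 3 (Consistency)** *The registers are consistent if for every $j\ge1$:*

- *$R_{j-1}=X_j$;*
- *each of $A_j,B_j$ that is not selected contains $X_{j-1}$.*

**Lemma 2** *If the registers are consistent, then $S(R_0)=R_0$.*

**Remark** Each score takes only four values, yet an improvement available at level $0$ would have to double at every level. Keeping one register free while another is in use goes back to (Krentel 1989). The recursion over levels is related to the downward self-reducibility of PLS-complete problems (Harsha, Mitropolsky, and Rosen 2023).

**Levels as Longest Paths** Next we express each level as a linear optimization problem parametrized by the register bits.

**Definition 4 (Program)** *A program on bits $r$ is a directed acyclic graph in which every node lies on a path from the source to the sink. Its edge payoffs are $\ell(r)=\ell^0+Tr$, with integer coefficients and at most one nonzero entry in each row of $T$. It is $W$-bounded if these entries, and the payoffs on the unit cube, have magnitude at most $W$. The force of a source–sink path with indicator vector $u$ is $T^\top u$.*

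The *outputs* of level $j$ are those of $R_{j-1},A_{j+1},B_{j+1}$ that exist.

**Lemma 3** *For each level $j$, one can build in polynomial time a $9(3n+1)$-bounded program on the bits of its own registers and its outputs. For every binary $r$, the path of maximum payoff is unique, and its force is:*

- *$+1$ on an output bit if the corresponding bit of $X_j$ is $1$, and $-1$ otherwise;*
- *zero on each of $A_j,B_j$ that is not selected.*

**Convex Simulation of a Program** Take a $W$-bounded program with $E$ edges. Write its unit flow equations as $\Gamma u=\beta$, where each column of $\Gamma$ has $+1$ at the tail of the edge and $-1$ at its head. For $\delta$ the reciprocal of a positive integer, set

$$\Lambda=\frac{8E^4W^3}{\delta},\qquad D=2\Lambda E+\frac{2EW^2}{\delta},\qquad K=\frac{4E^2DW}{\delta}.$$

Represent the flow on edge $e$ by $K$ new variables, $u_e=\frac1K\sum_{k=1}^Kz_{ek}$, and define

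$$f(r,z)=\ell(r)^\top u-\frac\Lambda2\|\Gamma u-\beta\|^2+\frac D2\|u\|^2-\frac D{K^2}\sum_{e,k}k\,z_{ek}+\frac\delta4\|r\|^2.\tag{1}$$

**Lemma 4** *The function $f$ is convex. Suppose $(r,z)$ is binary, all coordinates of $z$ are stable, and the best path $u^*$ at $r$ is unique. Then*

$$\|\nabla_rf(r,z)-T^\top u^*\|_\infty\le\delta.$$

**Remark** The third term of (1) makes $f$ convex, but on its own it could hold a poor flow in place. At a stable point, the fourth term cancels its effect on the optimality conditions up to $D/K$. That term is linear, so convexity is preserved.

**The Reduction** We apply Lemma 4 to each level and add the resulting functions with geometrically increasing weights. Every stable vertex of the sum has consistent registers.

**Theorem 1** *For convex quadratic functions on $[0,1]^N$, finding a stable vertex and finding a local maximizer are both PLS-complete. So is problem (ST).*

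## 4 Local Optimality and the Complexity of Training

**Semi-Supervised SVM** We choose the labeled samples so that they fix the offset and confine the classifier to an affine subspace for every $p$. The function $\mathcal F$ then has a closed form.

**Theorem 2** *For S³VM, finding an AO fixed point and finding a local maximizer of $\mathcal F$ are PLS-complete. This holds for data in $\mathbb R^{d+1}$ with $C_1=1$ and $C_2=1/(2Nd)$, under either one of the following restrictions:*

*(1) There is exactly one labeled sample in each class.*

*(2) All coordinates of all samples lie in $\{0,\pm1,\pm2\}$.*

*With one labeled sample per class, finding an AO fixed point is also PLS-hard for the Gaussian kernel, when the bandwidth and $C_1,C_2$ are part of the input.*

**Remark** Parametric SVMs can have exponentially many critical regions (Gärtner, Jaggi, and Maria 2012). That is not the source of hardness here, since $\mathcal F$ is one explicit quadratic on the whole cube. The theorem covers PDM at every approximation degree, because its first step asks for a local maximizer. It also covers CCCP with ties resolved to a label, which has the same fixed points as AO on these instances.

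**Latent and Robust SVM** The same quadratic appears in the other two models.

**Theorem 3** *Finding a local maximizer of $\mathcal F$ is PLS-complete for latent SVM and for robust SVM. For latent SVM, so is finding an AO fixed point.*

**Remark** Omitting the offset is necessary for robust SVM. With an unregularized offset, a constant classifier is always a local solution.

**Local Minima over Classifiers** A local minimizer of $\mathcal G$ must remain optimal under every labeling of the samples on its decision boundary. This makes it harder to find.

**Theorem 4** *For S³VM with all coordinates in $\{0,\pm1\}$, $C_1=1$ and polynomially bounded $1/C_2$, it is NP-hard to find a local minimizer of $\mathcal G$. For a fixed polynomial $q$, it is NP-hard even to find a point within distance $1/q(\text{input size})$ of one.*

**Remark** The proof follows the strategy of (Ahmadi and Zhang 2022): one known point is the only local minimizer of a negative instance, and is not a local minimizer of a positive instance. By Lemma 1, the problems of Theorem 2 with the linear kernel cannot be NP-hard unless NP = coNP (Johnson, Papadimitriou, and Yannakakis 1988).

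## 5 Conclusion

Local optimization of non-convex large margin objectives is PLS-complete, already when the parametric dual is a single convex quadratic. These are worst case results. The instances of Theorems 2 and 3 have exponentially small decision values, as they must, since AO stopped at an objective decrease of $\varepsilon$ takes a number of rounds linear in $1/\varepsilon$. The hard task is to make all the assignments settle. We leave open the complexity of stationary points with fractional $p$.

## References

Ahmadi, A. A., and Zhang, J. 2022. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming* 195.

Bennett, K., and Demiriz, A. 1999. Semi-supervised support vector machines. In *NIPS*.

Caragiannis, I.; Fanelli, A.; Gravin, N.; and Skopalik, A. 2011. Efficient computation of approximate pure Nash equilibria in congestion games. In *FOCS*.

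Chapelle, O.; Sindhwani, V.; and Keerthi, S. S. 2008. Optimization techniques for semi-supervised support vector machines. *JMLR* 9.

Collobert, R.; Sinz, F.; Weston, J.; and Bottou, L. 2006. Large scale transductive SVMs. *JMLR* 7.

Fearnley, J.; Goldberg, P. W.; Hollender, A.; and Savani, R. 2024. The complexity of computing KKT solutions of quadratic programs. In *STOC*.

Felzenszwalb, P. F.; Girshick, R. B.; McAllester, D.; and Ramanan, D. 2010. Object detection with discriminatively trained part-based models. *IEEE TPAMI* 32(9).

Garey, M. R.; Johnson, D. S.; and Stockmeyer, L. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1(3).

Gärtner, B.; Jaggi, M.; and Maria, C. 2012. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3(1).

Harsha, P.; Mitropolsky, D.; and Rosen, A. 2023. Downward self-reducibility in TFNP. In *ITCS*.

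Joachims, T. 1999. Transductive inference for text classification using support vector machines. In *ICML*.

Johnson, D. S.; Papadimitriou, C. H.; and Yannakakis, M. 1988. How easy is local search? *JCSS* 37(1).

Karnin, Z.; Liberty, E.; Lovett, S.; Schwartz, R.; and Weinstein, O. 2012. Unsupervised SVMs: On the complexity of the furthest hyperplane problem. In *COLT*.

Keerthi, S. S., and Lin, C.-J. 2003. Asymptotic behaviors of support vector machines with Gaussian kernel. *Neural Computation* 15(7).

Kozlov, M. K.; Tarasov, S. P.; and Khachiyan, L. G. 1980. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20(5).

Krentel, M. W. 1989. Structure in locally optimal solutions. In *FOCS*.

Kwak, N. 2008. Principal component analysis based on L1-norm maximization. *IEEE TPAMI* 30(9).

Pardalos, P. M., and Vavasis, S. A. 1992. Open questions in complexity theory for numerical optimization. *Mathematical Programming* 57.

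Piccialli, V.; Schwiddessen, J.; and Sudoso, A. M. 2023. Optimization meets machine learning: An exact algorithm for semi-supervised support vector machines. arXiv:2312.09789.

Roughgarden, T., and Wang, J. R. 2016. The complexity of the k-means method. In *ESA*.

Schäffer, A. A., and Yannakakis, M. 1991. Simple local search problems that are hard to solve. *SIAM Journal on Computing* 20(1).

Xu, L.; Crammer, K.; and Schuurmans, D. 2006. Robust support vector machine training via convex outlier ablation. In *AAAI*.

Zhou, Y.; Kang, Z.; and Spanos, C. J. 2017. Parametric dual maximization for non-convex learning problems. In *AAAI*.

## Supplementary Material

### Proof of Lemma 1

(1) For binary $p$, the inner problem is a convex quadratic program that is bounded below. Its value and a rational minimizer are computable in polynomial time (Kozlov, Tarasov, and Khachiyan 1980). If $p$ is not optimal for that minimizer, moving to an optimal vertex strictly increases $\mathcal F$. This local search ends at an AO fixed point.

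For the second problem, use single bit flips. If no neighbor of $p$ has a larger value, convexity gives $\mathcal F\le\mathcal F(p)$ on the convex hull of $p$ and its neighbors. This hull is a neighborhood of $p$ in the cube.

(2) For $\theta'$ near $\theta$ we have $\mathcal P(\theta';p)\ge\mathcal G(\theta')\ge\mathcal G(\theta)=\mathcal P(\theta;p)$. A local minimizer of a convex function is global. ∎

### Proof of Proposition 1

Consider a block $I$ of indices with norms in $[\mu/\rho,\mu]$, a fixed vector $v$, and $w=v+\sum_{i\in I}s_ia_i$. Start with signs maximizing $\sum_{i\in I}s_i\langle a_i,v\rangle$. While some $i\in I$ has $s_i\langle a_i,w\rangle<\|a_i\|^2/2$, flip it.

Each flip increases $\|w\|^2$ by more than $2\mu^2/\rho^2$. The total increase is at most $N^2\mu^2$, because the cross term with $v$ starts at its maximum. Hence there are at most $N^2\rho^2$ flips. Taking all indices and $v=0$ proves (1).

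For (2), put $i$ in window $k$ if $(2N)^k\le\|a_i\|<(2N)^{k+1}$. Some residue class of windows modulo $t$ contains at most $N/t$ indices. Give these the sign $+1$. The other indices form blocks of $t-1$ consecutive windows. Process the blocks from large norms to small, with $v$ the signed sum of all vectors fixed so far.

Vectors in blocks after that of $i$ have norm less than $\|a_i\|/(2N)$. Together they change $\langle a_i,w\rangle$ by at most $\|a_i\|^2/2$, so inequality $i$ holds at the end. ∎

### Proof of Lemma 2

Put $\Delta_j=c(X_j)-c(R_j)$ and suppose $S(R_0)\ne R_0$. Then $\Delta_0\ge1$. We show by induction that $\Delta_j\ge2^j$.

Let $j\ge1$. Since $g_j(X_j)\ge g_j(R_j)=0$, we have $\Delta_j\ge0$. At least one of $A_j,B_j$ is not selected and therefore contains $X_{j-1}$. Since $R_{j-1}=X_j$,

$$c(X_{j-1})-c(R_j)=\Delta_{j-1}+\Delta_j\ge2^{j-1}+\Delta_j.$$

If $\Delta_j<2^j$, then $g_j(X_j)\in\{0,1\}$ and $g_j(X_{j-1})\ge g_j(X_j)+1$. This contradicts the selection rule, so $\Delta_j\ge2^j$.

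In particular $\Delta_m\ge2^m$, which exceeds the total edge weight. ∎

### Proof of Lemma 3

Put $U=3n+1$. A *test* of "$r_i=1$" with weight $\lambda$ is an edge of payoff $-\lambda(1-r_i)$. A test of "$r_i=0$" has payoff $-\lambda r_i$. Call a test a *read* if $\lambda=9U$, and a *write* if $\lambda=1$.

Iterated addition and comparison of binary integers take logarithmic space, and logarithmic space is closed under composition. Thus $g_j(X)$ is computable in logarithmic space from the graph, $X$ and $R_j$. The same holds for each bit of $S(R_0)$.

Equip such a machine with a clock and a space limit, so that it halts with an output in the proper range on every sequence of answers. With the graph fixed, its configurations form an acyclic graph constructible in polynomial time. A configuration that inspects a register bit has two outgoing reads, one for each answer. Other transitions have payoff zero.

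For $j\ge1$, the program has three stages.

1. It chooses $X=R_j,A_j$ or $B_j$, numbered $t=0,1,2$.
2. It runs the machine for $g=g_j(X)$ and takes an edge of payoff $U(3g+t)$.
3. For each position, it reads that bit of $X$ and writes the value to the same position of every output.

Call a path *honest* if all its reads agree with $r$. There is exactly one honest path for each $t$. Its writes lose at most $3n<U$ in total. The three values of $3g+t$ are distinct, so the best honest path is unique and chooses the selected register.

The honest path with $t=0$ has payoff greater than $-U$. A dishonest path has payoff at most $8U-9U=-U$. Hence the best honest path is the unique best path.

This path writes each output bit once, with the value given by $X_j$. Its other tests involve only $R_j$ and the selected register. This gives the stated force.

The program of level $0$ computes each bit of $S(R_0)$ and writes it to $A_1$ and $B_1$. Its single honest path has payoff at least $-2n$, and every other path has payoff at most $-9U$. ∎

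### Proof of Lemma 4

*Convexity.* Frobenius norms give $\|\Gamma\|^2\le2E$ and $\|T\|^2\le EW^2$. Therefore

$$|u^\top Tr|\le\frac\delta4\|r\|^2+\frac{EW^2}\delta\|u\|^2,\qquad \frac\Lambda2\|\Gamma u\|^2\le\Lambda E\|u\|^2.$$

By the choice of $D$, the quadratic part of (1) is nonnegative.

*Stable flows are nearly optimal.* Fix $r$ and write $\ell=\ell(r)$. Define the concave function

$$H(u)=\ell^\top u-\frac\Lambda2\|\Gamma u-\beta\|^2.$$

Let $k_e=Ku_e$ be the number of ones among the $z_{ek}$. Then

$$K\frac{\partial f}{\partial z_{ek}}=\partial_eH(u)+\frac DK(k_e-k).$$

If $u_e<1$, some $k\le k_e+1$ has $z_{ek}=0$, and stability gives $\partial_eH(u)\le D/K$. If $u_e>0$, some $k\ge k_e$ has $z_{ek}=1$, and stability gives $\partial_eH(u)\ge0$. By concavity,

$$H(u^*)-H(u)\le\nabla H(u)^\top(u^*-u)\le ED/K.\tag{2}$$

*Nearly optimal flows are close to $u^*$.* Put $\ell'=\ell+(\mathbf 1-2u^*)/E$. For every $v\in[0,1]^E$,

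$$\ell'^\top(v-u^*)=\ell^\top(v-u^*)+\|v-u^*\|_1/E.$$

Every other path loses at least $1$ under the integer payoffs $\ell$. So $u^*$ is also a best path under $\ell'$.

Let $\pi$ assign to each node its largest $\ell'$-payoff to the sink. Then $\ell'\le\Gamma^\top\pi$ coordinatewise, and $\ell'^\top u^*=\pi^\top\beta$. There are at most $E$ nodes besides the sink, each with potential of magnitude at most $2EW$. Thus $\|\pi\|^2\le4E^3W^2$. Since $u\ge0$,

$$H(u)-H(u^*)+\frac{\|u-u^*\|_1}E\le\pi^\top(\Gamma u-\beta)-\frac\Lambda2\|\Gamma u-\beta\|^2\le\frac{\|\pi\|^2}{2\Lambda}.$$

Combining this with (2),

$$\|u-u^*\|_1\le\frac{2E^4W^2}\Lambda+\frac{E^2D}K=\frac\delta{2W}.$$

Finally, $\nabla_rf=T^\top u+\delta r/2$, and the entries of $T$ have magnitude at most $W$. ∎

### Proof of Theorem 1

*Membership.* As in Lemma 1, a vertex that no flip improves is a local maximizer. It is therefore stable.

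*Hardness of stability.* Let $W=9(3n+1)$, and let $E$ be the largest number of edges in a program from Lemma 3. Set $M=2(EW+1)$ and $\delta=1/(4M)$. Let $f_j$ be the function (1) for level $j$. It depends on the registers and outputs of that level, and on private variables $z^{(j)}$. Define

$$F=\sum_{j=0}^mM^jf_j.$$

This is a convex quadratic. Since $E$, $W$ and $1/\delta$ are polynomially bounded, so is the number of variables. The coefficients have polynomial bit length.

Consider a stable vertex of $F$. The private variables of each level are stable for its $f_j$, so Lemma 4 applies to every level.

A bit of $R_{j-1}$ occurs only in $f_j$ and $f_{j-1}$. Level $j$ exerts a force $\tau=\pm1$ on it, directed toward the corresponding bit of $X_j$. Level $j-1$ exerts a force of magnitude at most $EW$. The partial derivative $\partial F$ in this bit therefore satisfies

$$|M^{-j}\partial F-\tau|\le\delta+(EW+\delta)/M<1.$$

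So $\partial F$ has the sign of $\tau$, and stability gives $R_{j-1}=X_j$.

A bit of an unselected register among $A_j,B_j$ also occurs only in $f_j$ and $f_{j-1}$. The force of level $j$ is zero. Level $j-1$ exerts a force $\tau=\pm1$ toward the corresponding bit of $X_{j-1}$. Hence

$$|M^{-(j-1)}\partial F-\tau|\le\delta+M\delta<1,$$

and this register contains $X_{j-1}$.

The registers are consistent, so $R_0$ is a locally optimal cut by Lemma 2.

*Local maximizers.* Scale $F$ so that its gradient is integral at all vertices, and add $\|p\|^2/4$. Each partial derivative changes by at most $1/2$, so stable vertices of the new function are stable for the old one. The new function is strictly convex. All its local maximizers are therefore stable vertices.

*Homogenization.* In the variables $s=2p-\mathbf 1$, this function is $\frac12s^\top Qs+q^\top s$ plus a constant, with $Q\succ0$. The matrix

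$$\widehat Q=\begin{pmatrix}1+q^\top Q^{-1}q&q^\top\\q&Q\end{pmatrix}$$

is positive definite. Compute its rational $LDL^\top$ factorization. A pivot $\alpha/\alpha'$ equals $\alpha\alpha'/\alpha'^2$, and the binary expansion of $\alpha\alpha'$ writes it as a sum of polynomially many rational squares. After clearing denominators, we obtain nonzero integer vectors whose Gram matrix is a positive multiple of $\widehat Q$.

Solutions of (ST) are closed under negation, so we may take the first sign to be $+1$. The other inequalities then say $s_i(Qs+q)_i\ge0$, which is stability. ∎

### Proof of Theorem 2

*Two inequalities.* Write $w=(w_0,w')\in\mathbb R\times\mathbb R^d$. Given a matrix $Z$ with rows $v_k$, label the points $(1,\pm v_k)$ positive and the points $(-1,\pm v_k)$ negative. Let $\Phi(\theta)$ be $\frac12\|w\|^2$ plus their hinge losses, and put $\tau=|b|+\|Zw'\|_\infty$. The largest of these losses is $\max(0,1+\tau-w_0)$. Hence

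$$\Phi(\theta)\ge\tfrac12+\tfrac12(w_0-1)^2+\tfrac12\|w'\|^2+|b|+\|Zw'\|_\infty,\tag{3}$$

with equality if $w_0=1+\tau$. Also, for $s_i=2p_i-1\in[-1,1]$,

$$p_iV(1,h)+(1-p_i)V(-1,h)\ge1-s_ih,\tag{4}$$

with equality if $|h|\le1$.

*The data.* Take an instance of (ST). The unlabeled samples will be $(0,x_i)$ with $x_i\in[-1,1]^d$. Let $\Pi$ be the orthogonal projection onto $\ker Z$.

For restriction (1), let $Z$ be a single zero row, so that there are two labeled points and $\Pi=I$. Obtain the $x_i$ from the $a_i$ by a common rescaling.

For restriction (2), suppose all $|a_{ik}|<2^{\nu+1}$ with $\nu\ge1$. Use coordinates $(k,t)$ for $0\le t\le\nu$. Let coordinate $(k,t)$ of $x_i$ be the $t$-th binary digit of $|a_{ik}|$, multiplied by the sign of $a_{ik}$. The rows of $Z$ are $2e_{k,t}-e_{k,t+1}$ for $t<\nu$.

The vectors $n_k=\sum_t2^te_{k,t}$ form an orthogonal basis of $\ker Z$. They have equal lengths and satisfy $\langle x_i,n_k\rangle=a_{ik}$. Moreover $\|Z^\top\mu\|\ge\|\mu\|$ for all $\mu$, because coordinate $(k,t)$ of $Z^\top\mu$ is $2\mu_{k,t}-\mu_{k,t-1}$ for $t<\nu$, with $\mu_{k,-1}=0$.

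In both cases $\langle\Pi x_i,\Pi x_j\rangle=\eta\langle a_i,a_j\rangle$ for a rational $\eta>0$ of polynomial bit length.

*The parametric solution.* Fix $p\in[0,1]^N$ and put $q=C_2\sum_is_ix_i$. Then $\|q\|\le1/(2\sqrt d)$. We can write $q=\Pi q+Z^\top\mu$ with $\|\mu\|_1\le\sqrt d\,\|q\|\le1/2$, taking $\mu=0$ in the first case. By (3) and (4),

$$\mathcal P(\theta;p)\ge\tfrac12+C_2N-\tfrac12\|\Pi q\|^2+\tfrac12(w_0-1)^2+\tfrac12\|w'-\Pi q\|^2+\tfrac12|b|.$$

At $(w_0,w',b)=(1,\Pi q,0)$ we have $|h_i|\le1/2$, and equality holds. This point is therefore the unique inner minimizer, and

$$h_i=C_2\eta\Big\langle a_i,\sum_js_ja_j\Big\rangle,\qquad \mathcal F(p)=\frac{C_2^2\eta}2\Big\|\sum_js_ja_j\Big\|^2-\frac12-C_2N.$$

A binary $p$ is an AO fixed point exactly when all $s_ih_i\ge0$, which is (ST). The function $\mathcal F$ is strictly convex along each coordinate, so its local maximizers also solve (ST). Membership in PLS is Lemma 1.

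The CCCP surrogate $\max(1,|h|)-s_ih$ also satisfies (4), with equality for $|h|\le1$. Hence CCCP has the same inner minimizers and fixed points.

*The Gaussian kernel.* We use the large bandwidth limit of (Keerthi and Lin 2003). Keep the data of restriction (1), take bandwidth $\sigma$, and multiply $C_1,C_2$ by $\sigma^2$. This is equivalent to keeping $C_1,C_2$ and multiplying the kernel by $\sigma^2$. The signed dual coefficients sum to zero. After a change of offset, we may therefore express the classifier through

$$\tilde\kappa(x,x')=\sigma^2\big(e^{-\|x-x'\|^2/2\sigma^2}-1\big)+\tfrac12\|x\|^2+\tfrac12\|x'\|^2.$$

On the data, this differs from $\langle x,x'\rangle$ by at most $\xi=\max\|x-x'\|^4/(8\sigma^2)$.

Let $x_\pm$ be the labeled points. For binary $p$, put

$$h(x)=\alpha_+\tilde\kappa(x_+,x)-\alpha_-\tilde\kappa(x_-,x)+C_2\sum_is_i\tilde\kappa((0,x_i),x)+b.$$

Determine $\alpha_\pm,b$ from $h(x_\pm)=\pm1$ and $\alpha_+-\alpha_-+C_2\sum_is_i=0$. For the linear kernel, this system has a fixed invertible $3\times3$ matrix, and its solution has $b=0$ and $\alpha_\pm\in[\frac14,\frac34]$. Since $C_2N\le\frac12$, passing to $\tilde\kappa$ changes $\alpha_\pm$ and every $h_i$ by $O(\xi)$, uniformly in $p$.

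Choose $\sigma$, of polynomial bit length, so that these changes are below $\min(\frac14,C_2\eta)$. Then $0<\alpha_\pm<1$ and $|h_i|<1$, so the SVM optimality conditions hold. The classifier is unique: strict convexity determines $w$, and the two unbounded support vectors determine $b$.

The linear decision values are integer multiples of $C_2\eta$. Thus $s_ih_i\ge0$ for the Gaussian kernel implies the same for the linear kernel, and every AO fixed point solves (ST). ∎

### Proof of Theorem 3

Rescale an instance of (ST) so that $\sum_i\|a_i\|\le1$.

For latent SVM, take positive samples with features $\phi^1=a_i$ and $\phi^0=-a_i$. By (4),

$$\mathcal P\ge\tfrac12\|w\|^2+N-\Big\langle w,\sum_is_ia_i\Big\rangle.$$

Equality holds at $w=\sum_is_ia_i$, which is therefore the unique inner minimizer. So $\mathcal F=\frac12\|\sum_is_ia_i\|^2-N$. Both its local maximizers and the AO fixed points solve (ST).

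For robust SVM, include each $a_i$ once with each label, with auxiliary variables $p_i^+$ and $p_i^-$. The same calculation gives

$$w=\sum_i(p_i^+-p_i^-)a_i,\qquad\mathcal F=\tfrac12\|w\|^2-2N.$$

This function is strictly convex along each coordinate. At a local maximizer, every coordinate is therefore binary, and its partial derivative is nonzero and points out of the cube. The derivatives in $p_i^\pm$ are $\pm\langle a_i,w\rangle$. Hence $s_i=p_i^+-p_i^-$ equals $\operatorname{sign}\langle a_i,w\rangle\in\{\pm1\}$, which solves (ST). Membership in PLS is Lemma 1. ∎

### Proof of Theorem 4

Deciding whether an unweighted graph with $n$ vertices and $N$ edges has a cut of size at least $k$ is NP-hard (Garey, Johnson, and Stockmeyer 1976). A cut of size at least $\lceil N/2\rceil$ always exists, so we may assume $k\le N<2k-1$.

Use the labeled points of (3) with $Z=I_n$. For each edge $e=uv$, add the unlabeled point $(0,x_e)$ with $x_e=e_u-e_v$. Set $C_2=1/(2k-1)$, so that $C_2N<1$. Let $\theta^*$ be the point $(w_0,w',b)=(1,0,0)$. All unlabeled decision values vanish there, so $\mathcal P(\theta^*;p)=\mathcal G(\theta^*)$ for every $p$.

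For binary $p$, put $q=C_2\sum_es_ex_e$. There are two cases.

- If $\|q\|_1\le1$, then $\langle q,w'\rangle\le\|w'\|_\infty$. By (3) and (4), $\theta^*$ is the unique minimizer of $\mathcal P(\cdot\,;p)$.
- Otherwise $\|q\|_1\ge1+C_2$, by integrality. Take $t=C_2/(n+1)$ and $\theta=(1+t,\ t\operatorname{sign}q,\ 0)$. Both (3) and (4) are equalities there, so

$$\mathcal P(\theta;p)-\mathcal G(\theta^*)\le t+\frac{(n+1)t^2}2-t\|q\|_1\le-\frac{C_2^2}{2n+2}.\tag{5}$$

Furthermore,

$$\max_s\|q\|_1=C_2\max_{\zeta\in\{\pm1\}^n}\sum_{uv}|\zeta_u-\zeta_v|,$$

which is $2C_2$ times the maximum cut. The second case thus occurs for some $p$ exactly when there is a cut of size at least $k$.

The function $\mathcal G$ is continuous and coercive, so it has a local minimizer. If there is no such cut, Lemma 1(2) shows that $\theta^*$ is the only one.

If there is such a cut, Lemma 1(2) and (5) show that $\theta^*$ is not a local minimizer. Every local minimizer $\theta$ then minimizes $\mathcal P(\cdot\,;p)$ for some $p$ in the second case, so

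$$\mathcal G(\theta)\le\mathcal G(\theta^*)-\frac{C_2^2}{2n+2}.$$

On the other hand, (3) gives

$$\mathcal G(\theta)-\mathcal G(\theta^*)\ge-C_2\sum_e|h_e|\ge-3\|\theta-\theta^*\|_\infty.$$

Every local minimizer is therefore at distance at least $C_2^2/(6n+6)$ from $\theta^*$. A point within one third of this distance of any local minimizer decides the cut instance. ∎
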